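# Convex Blind Deblurring Without an Initial Guess, for Smooth Edges and Small Blurs

Claude

*Autonomous unpublished manuscript*

## Abstract

In *blind deblurring* we see $y=a*f$ and know neither the blur $a$ nor the image $f$. Sun and Donoho showed that, for a sparse i.i.d. signal, a convex program turns a good enough guess of $a$ into the exact inverse filter. We show that for piecewise constant images with smooth closed edges, a fixed parabola can replace the guess:
$$
\text{minimize } \mathrm{TV}(w*y)\quad\text{subject to}\quad \langle w,\,1-\mu|u|^2\rangle=1,\qquad \operatorname{supp}w\subset B_L .
$$
Assume that the edges have nonzero Gaussian curvature somewhere in every normal direction, that the blur has an inverse of length $L$ and decays on that scale, and that $L$ is below a constant depending only on $f$ and $\mu$. Then the noise-free program has a phase transition at an explicit $\mu^\star(f)$, comparable to the mean squared curvature of the edges. Above $\mu^\star$, the true inverse filter, rescaled, is the unique solution. Below $\mu^\star$, it is not a solution. The choice $\mu=1/L$ succeeds for all small $L$.

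Two further results need no inverse. For every nonnegative blur of radius $L$, a relaxed program restores such an image with $L^1$ error $O((L^m+\varepsilon)^{1/2})$, where $m$ is any fixed order and $\varepsilon$ is the noise level. On a large pixel grid of side $N$, linear programming recovers exactly, from noise-free data, every centered nonnegative blur of radius $N^{1-\vartheta}$ pixels, for any fixed $\vartheta\in(0,1)$. Here the scene may be any quantized image that contains one smooth, closed, black-and-white contour in general position.

## 1 Introduction

### 1.1 Blind Deblurring

A camera records $y=a*f$, where $f$ is the scene and $a$ describes shake or defocus. We want both from one picture. The data are bilinear in the unknowns, so the natural optimization problems are nonconvex.

Sun and Donoho [1] avoid the bilinearity by searching for an inverse filter $w$. They minimize $\|w*y\|_1$ under one linear constraint $\langle\tilde a,w^\dagger\rangle=1$, where $\tilde a$ is a guess of the blur and $w^\dagger$ is the reflection of $w$. Their guarantees use three assumptions: the guess is good enough, the signal has i.i.d. Bernoulli–Gaussian entries, and the blur is invertible. To produce the guess, they propose a nonconvex method without a guarantee.

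### 1.2 The Promise of Edges

The gradient of a piecewise constant image is sparse, but it lies on curves and is far from i.i.d. The experiments of [1] include such geometric images. They report successes on curved figures, and failures of total variation on a square and a diamond. This suggests that geometry can do the work of randomness.

There is a known obstacle. Blurring never increases total variation, so that objective favors a blurry image over a sharp one [8, 9]. For smooth edges, however, a blur of width $\epsilon$ saves only $O(\epsilon^2)$. A constraint that charges for the *variance* of the remaining blur can offset this saving.

### 1.3 Doing Without a First Guess

The remaining blur is $w*a$, which we cannot see. But variances add under convolution. Put $q_\mu(u)=1-\mu|u|^2$. If $a$ has mass $1$, mean $0$ and second moment $V=\langle a,|u|^2\rangle$, then
$$
\langle w,q_\mu\rangle=(1+\mu V)\,\langle w*a,\,q_{\mu'}\rangle,\qquad \mu'=\frac{\mu}{1+\mu V}.\tag{1}
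$$
Thus a parabolic constraint on $w$ is a parabolic constraint on $w*a$, *whatever the blur is*. It serves as one initial guess for all blurs at once.

We must still prove that so crude a guess suffices. The difficulty is that $w*a$ may oscillate, may have negative variance, and has unbounded support.

### 1.4 Prior Work

**Searching for an inverse filter.** This approach goes back to Wiggins [2] and Donoho [3]. Vembu et al. [4] studied convex costs with a linear constraint for digital communications. For images, Kundur and Hatzinakos [5] proposed a convex cost using nonnegativity and a known object support, and Ng, Plemmons and Qiao [6] added total variation. Our first program is the total variation program of [1] with a particular constraint vector.

**Searching for image and blur together.** Chan and Wong [7] minimize a joint nonconvex objective. Its preference for the no-blur solution is analyzed in [8, 9]. Recovery theorems for other formulations use random subspaces [10] or random sparse signals [11]. Liu, Chang and Ma [12] derive a convex kernel regularizer from the data and bound its error for sufficiently sharp images.

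**Reading the blur from edges.** That edges carry information about the blur is well known [13, 14]. Hall and Qiu [15] use sharp edges to estimate a parametric blur. The triangular action of a blur on moments underlies the invariants of Flusser and Suk [16].

**Dual certificates.** We use the standard certificate, or source condition, for total variation; see [17] for the case of a known forward operator. The sign argument in Section 8 is the classical bathtub principle. The new steps are a certificate whose correlation with the image is a parabola to arbitrary order, and a proof that this yields exact recovery. We know of no earlier convex program proved to recover a nonparametric blur exactly from one deterministic image, given neither a guess of the blur nor the support of the object.

### 1.5 Mathematical Setup

We work in $\mathbb R^d$, $d\ge2$. We write $B_r$ for the closed ball of radius $r$ about $0$, and $\|\cdot\|_1$ for the $L^1$ norm or the total variation norm of a measure. We set $\mathrm{TV}(g)=\|\nabla g\|_1$, which is infinite unless $\nabla g$ is a finite measure.

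**Images.** A *cartoon* is a nonzero, compactly supported function $f$ that is locally constant off a set $\Gamma$ and jumps across it. Here $\Gamma$ is a compact embedded $C^\infty$ hypersurface without boundary, possibly disconnected. Then $\nabla f=\mathbf n\,\sigma$, where $\mathbf n$ is the unit normal toward the brighter side and $\sigma$ is surface measure weighted by the jump. Let $S$ be the derivative of $\mathbf n$ along $\Gamma$, viewed as a symmetric $d\times d$ matrix with $S\mathbf n=0$.

A cartoon is *curved* if every unit vector equals $\pm\mathbf n$ at some point of nonzero Gaussian curvature. One positively curved convex component suffices. In the plane it also suffices that the curvature have only simple zeros, since a linear function cannot be maximized at an inflection.

**Blurs with a finite-length inverse.** A finite signed measure $a$ has an *inverse of length $L$* if:

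- **A1.** $a^{-1}*a=\delta$ for a distribution $a^{-1}$ supported in the interior of $B_L$.
- **A2.** For some measure $a_0$ supported in $B_L$, the residual $\kappa=\delta-a^{-1}*a_0$ is a measure with $\|\kappa\|_1\le1/2$.
- **A3.** $a$ has mass $1$ and mean $0$, and $|V|\le L^2$.

Conditions A1 and A2 give $a=a_0*\sum_{j\ge0}\kappa^{*j}$, so $a$ decays exponentially on the scale $L$. The mass and mean in A3 fix the scale and shift ambiguities.

Any summable lattice filter with a finitely supported inverse, as in [1], qualifies for some $L$ once normalized: take for $a_0$ a long truncation. So do one-sided exponential motion blurs and the kernels of $(1-\epsilon^2\Delta)^{-j}$, $j=1,2,\dots$. Dilating a blur dilates $L$.

**Algorithmic formulation.** Over distributions $w$ supported in $B_L$, solve
$$
\text{minimize } \mathrm{TV}(w*y)\quad\text{subject to}\quad\langle w,q_\mu\rangle=1. \tag{$P_\mu$}
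$$

## 2 Main Results Overview

### 2.1 Main Result 1: Phase Transition for Exact Recovery

For a positive definite matrix $\Sigma$ of trace $1$, define
$$
\mu_\Sigma=\frac1{2\,\mathrm{TV}(f)}\int_\Gamma\Big(\operatorname{tr}(S\Sigma S)-\frac{|S\Sigma\mathbf n|^2}{\mathbf n^T\Sigma\mathbf n}\Big)d\sigma,
\qquad \mu^\star(f)=\sup_\Sigma\mu_\Sigma .
$$

**Theorem 1 (Exact recovery without a guess).** *Let $f$ be a curved cartoon and $y=a*f$, where $a$ is any blur with an inverse of length $L$.*

1. *For every $\mu_1>\mu^\star(f)$ there is $L_0(f,\mu_1)>0$ such that, if $L\le L_0$ and $\mu_1\le\mu\le1/L$, the unique solution of $(P_\mu)$ is $a^{-1}/(1+\mu V)$.*
2. *For every $0\le\mu<\mu^\star(f)$ there is $L_0(f,\mu)>0$ such that, if $L\le L_0$, no multiple of a translate of $a^{-1}$ solves $(P_\mu)$.*

The constant $L_0$ does not depend on the blur. With $\mu=1/L$, the program uses only $y$ and $L$.

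Let $\mathcal B=\int|S|_F^2\,d\sigma/\mathrm{TV}(f)$ be the mean squared curvature. Taking $\Sigma=I/d$ for the lower bound and using $\Sigma\preceq I$ for the upper bound gives
$$
\mathcal B/(2d)\le\mu^\star\le\mathcal B/2 .
$$
So bending energy plays the part that the density of nonzeros plays in [1]. For a disc of radius $r$, $\mu^\star=1/(4r^2)$. Smoothness matters: a convex polygon defeats $(P_\mu)$ for every $0\le\mu\le1/L$ when $L$ is small (Section 6.2).

### 2.2 Main Result 2: Blurs Without an Inverse, and Noise

The Fourier transforms of uniform motion and defocus blurs have zeros. We therefore ask $w$ to invert the blur only approximately and at low frequencies.

Fix an integer $m\ge3$. Let $f$ take values in $[0,1]$ and vanish outside $Q=[0,1]^d$. Let $a$ be *any* probability measure on $B_L$ with mean $0$. Write $\hat g(k)=\langle g,e^{-2\pi ik\cdot t}\rangle$ for $k\in\mathbb Z^d$. We observe $y=a*f+z$, where
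$$
|\hat z(k)|\le\varepsilon(1+|k|)^m\qquad\text{for }|k|\le1/L.\tag{2}
$$

Fix a finite set $Z\subset B_1$ on which interpolation by polynomials of degree less than $m$ is uniquely solvable. Let $M=M(Z)$ be the constant of Lemma 6, and put $\eta=M((4\pi L)^m+\varepsilon)$. The convex set $\mathcal F$ consists of the pairs $(g,w)$ such that:

- $0\le g\le1$, and $g$ vanishes outside $Q$;
- $w$ is a signed measure on $LZ$ with mass $1$, mean $0$ and $\|w\|_1\le M$;
- for $|k|\le1/L$, the real and imaginary parts of $\hat g(k)-\hat w(k)\hat y(k)$ are at most $\eta(1+|k|)^m$ in absolute value.

**Theorem 2 (Recovery to arbitrary order).** *In this setting, let $f$ be a cartoon supported in the interior of $Q$, and let $\gamma>\mu^\star(f)\mathrm{TV}(f)$. Every minimizer of $\mathrm{TV}(g)+\gamma\langle w,|u|^2\rangle$ over $\mathcal F$ satisfies*
$$
\|g-f\|_1\le C\,(L^m+\varepsilon)^{1/2},
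$$
*where $C$ depends only on $f,\gamma,m$ and $Z$.*

For example, averaging $a*f$ over pixels of side $h$ produces an error with $|\hat z(k)|\le Ch^2|k|$. Hence any such blur of radius at most $h^{2/m}$ is removed with error $O(h)$, the order of one layer of pixels along the edges.

### 2.3 Main Result 3: Exact Recovery in Cluttered Pixel Images

We now allow corners and textures, provided that the scene contains one clean contour.

Let $\mathbb G_N$ be a grid of $N^d$ points with spacing $1/N$ on the torus $Q$, with circular convolution. Set $\langle g,\phi\rangle=N^{-d}\sum_t g(t)\phi(t)$, and define $\mathcal F$ as before with $g:\mathbb G_N\to[0,1]$. Consider the finite linear program
$$
\text{minimize }\langle w,|u|^2\rangle\quad\text{subject to}\quad(g,w)\in\mathcal F.\tag{LP}
$$

Fix a nonempty smooth open set $\Omega$ whose closure lies in the interior of $Q$. Fix an open subset $U\supset\partial\Omega$ of the torus and a compact set $K\subset U$. Fix $0<\vartheta<1$ and $m\ge(4d+3)/\vartheta$, and put $L=N^{-\vartheta}$.

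**Theorem 3 (One contour suffices).** *Let $f:\mathbb G_N\to[0,1]$ equal $1_\Omega$ on $U$ and be arbitrary elsewhere. Assume that no pixel lies within $N^{-d-1}$ of $\partial\Omega$. Let $a$ be any probability measure on $N^{-1}\mathbb Z^d\cap B_L$ with mean $0$. The following hold for all large $N$, uniformly in $f$ and $a$.*

1. *If $\varepsilon\le N^{-4d-3}$, rounding any solution $g$ of (LP) gives $f$ at every pixel of $K$.*
2. *If $z=0$, $\varepsilon=0$, and the values of $f$ are multiples of a fixed known gray step, then $2N^d$ further linear programs and one linear system return $a$ exactly.*

The algorithm is not told where the contour is. If $f=1_\Omega$ everywhere, part 1 returns the whole image. In part 2, the whole image follows by division whenever the discrete Fourier transform of $a$ has no zero.

The distance condition holds with probability $1-O(1/N)$ for a uniformly shifted grid, by a union bound. On a grid, mean zero is a real restriction, because the centroid of a blur may fall between pixels. It holds for all even blurs.

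## 3 Technical Overview

- **Change of variable.** By (1), it is enough to prove $\mathrm{TV}(v*f)\ge \mathrm{TV}(f)\langle v,q_{\mu'}\rangle$ for $v=w*a$, and to identify the case of equality.
- **A certificate to finite order.** We construct a subgradient of TV at $f$ whose correlation with $f$ matches the parabola to order $m$. Since the normals take all directions, this is finite-dimensional linear algebra. The positivity needed at second order gives $\mu^\star$.
- **From finite order to exactness.** The certificate leaves a slack $D$ that measures gradient lying off the edges. It also leaves a Taylor remainder, paired with an uncontrolled distribution. We bound that remainder by $o(1)D$ as $L\to0$. This uses stationary phase, together with a smoothing property of projection onto the edges.
- **Dropping invertibility.** The certificates are smooth, so they depend very little on high frequencies. It is then enough for $w$ to invert finitely many moments of $a$.

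## 4 Conclusion

For smooth edges and small blurs, convex inverse filtering needs neither a guess nor a random signal. After a relaxation, it does not need an invertible blur either.

The blur must be small relative to the geometry of at least one contour, and our constants are not explicit. The results do not cover the i.i.d. model of [1], in which every blur window contains many spikes. We report no numerical experiments. The remaining sections contain the proofs.

## 5 Technical Tools

Let $f$ be a cartoon. Constants $c,C>0$ may depend on $f,m,\mu_1$, but not on $L,\mu,a$ or $w$.

Choose $r_0\in(0,1)$ so that the tube of radius $2r_0$ about $\Gamma$ has smooth coordinates $t=\pi(t)+s(t)\mathbf n(\pi(t))$, with $\pi(t)\in\Gamma$. Extend functions on $\Gamma$ to be constant along normals. Fix a smooth even cutoff $0\le\omega\le1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put
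$$
\rho=\min(\operatorname{dist}(\cdot,\Gamma),1),\qquad D(g)=\int\rho^2\,d|\nabla g|,\qquad T\phi(u)=\int\phi(t+u)f(t)\,dt .
$$
Then
$$
\langle v*f,\phi\rangle=\langle v,T\phi\rangle,\qquad \nabla T\phi(u)=-\int_\Gamma\phi(\theta+u)\,\mathbf n(\theta)\,d\sigma(\theta).\tag{3}
$$
In particular, $\nabla T\phi$ near $0$ depends only on $\phi$ near $\Gamma$.

### 5.1 Certificates

**Lemma 1 (Prescribing Taylor coefficients).** *Let $P$ be a polynomial with terms of degrees $2,\dots,m-1$. There is a smooth $p$, vanishing on $\Gamma$ and supported in an arbitrarily thin tube, with*
$$
Tp(u)=Tp(0)+P(u)+O(|u|^m).
$$
*If the quadratic part of $P$ is negative definite, we can also have $sp\ge0$ throughout the tube and $sp\ge cs^2$ near $\Gamma$.*

*Proof.* For $\theta\in\Gamma$ we have $s(\theta+u)=\mathbf n(\theta)\cdot u+O(|u|^2)$. If $p=hs^{j-1}$ near $\Gamma$, with $h\in C^\infty(\Gamma)$ and $j\ge2$, then (3) gives
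$$
Tp(u)-Tp(0)=-\frac1j\int_\Gamma h\,(\mathbf n\cdot u)^j\,d\sigma+O(|u|^{j+1}).
$$
Every unit vector is $\pm\mathbf n$ somewhere, as we see by maximizing a linear function over $\Gamma$. The $j$-th powers of linear forms span the homogeneous polynomials of degree $j$. So the integral can be any such polynomial. Choose $h_2,\dots,h_{m-1}$ successively, and take $p=\omega(s/r)\sum_jh_js^{j-1}$ with $r$ small.

The set $\{\int h\,\mathbf n\mathbf n^Td\sigma: h>0\text{ smooth}\}$ is convex, and its closure is the positive semidefinite cone. It therefore contains every positive definite matrix. In the negative definite case we may thus take $h_2>0$, and shrinking $r$ gives the sign conditions. ∎

We write $p_\alpha$ for the function obtained with $P=u^\alpha$, $2\le|\alpha|<m$.

**Lemma 2 (Parabolic certificate).** *Let $\mu_1>\mu^\star$. For each $\mu\ge\mu_1$ there is a smooth $p$ supported in the tube such that, with $H=Tp-\mathrm{TV}(f)q_\mu$:*

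- *(a) $\mathrm{TV}(g)\ge\langle g,p\rangle+cD(g)$ whenever $\mathrm{TV}(g)<\infty$;*
- *(b) $H(u)=O(|u|^m)$ at $0$, and $\|H\|_{C^m(B_{c/\sqrt\mu})}\le C\mu$;*
- *(c) $\|H\|_{C^m(B_r)}\le C\mu^mr^2$ for $r\ge1$.*

*Proof.* Rescale intensities so that $\mathrm{TV}(f)=1$. For a smooth tangent field $\zeta$ on $\Gamma$, put
$$
A_\zeta=\int_\Gamma(S+\zeta\mathbf n^T)^T(S+\zeta\mathbf n^T)\,d\sigma .
$$
For $\Sigma\succ0$ of trace $1$, the quantity $\operatorname{tr}(\Sigma A_\zeta)$ is minimized at $\zeta=-S\Sigma\mathbf n/(\mathbf n^T\Sigma\mathbf n)$, with value $2\mu_\Sigma$. It is convex in $\zeta$ and linear in $\Sigma$, and the set $\{\Sigma\succeq0,\operatorname{tr}\Sigma=1\}$ is compact and convex. Under these conditions the minimax theorem [18] permits the exchange
$$
\inf_\zeta\max_\Sigma\operatorname{tr}(\Sigma A_\zeta)=\max_\Sigma\inf_\zeta\operatorname{tr}(\Sigma A_\zeta)=2\mu^\star .
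$$
Singular $\Sigma$ do not raise the last maximum, because the inner infimum is concave and nonnegative. Fix $\zeta$ with $A_\zeta\prec2\mu_1I$.

The unit field $\lambda_0=(\mathbf n+s\zeta)/|\mathbf n+s\zeta|$ has derivative $S+\zeta\mathbf n^T$ on $\Gamma$. Hence
$$
G_0(u):=\int_\Gamma\lambda_0(\theta+u)\cdot\mathbf n(\theta)\,d\sigma=1-\tfrac12u^TA_\zeta u+O(|u|^3).
$$
Apply Lemma 1 to the Taylor polynomial of $q_{\mu_1}-G_0$ and to $-|u|^2$, obtaining $p_1$ and $p_2$. Both quadratic parts are negative definite.

Let $\mathcal J(\theta,s)$ be the Jacobian of normal coordinates, and put $\Psi_i=\mathcal J^{-1}\int_0^sp_i\mathcal J\,ds'$. Then $\operatorname{div}(\Psi_i\mathbf n)=p_i$, and $cs^2\le\Psi_i\le Cs^2$ near $\Gamma$. Define
$$
\Psi=\Psi_1+(\mu-\mu_1)\Psi_2,\qquad \lambda=\omega(s\sqrt\mu/c_0)\,(\lambda_0-\Psi\mathbf n),\qquad p=-\operatorname{div}\lambda .
$$
For a small constant $c_0$, on the support of the cutoff we have $cs^2\le\Psi\le1/2$ and $\lambda_0\cdot\mathbf n\ge3/4$. There $|\lambda_0-\Psi\mathbf n|^2\le1-\Psi$. Thus $|\lambda|\le1-c\rho^2$ everywhere, which proves (a).

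We have $Tp(u)=\int\lambda(\theta+u)\cdot\mathbf n(\theta)\,d\sigma$. For $|u|\le c_0/\sqrt\mu$ the cutoff equals $1$ in this integral. So $Tp=G_0+G_1+(\mu-\mu_1)G_2$ there, where $G_i$ is the contribution of $-\Psi_i\mathbf n$ and does not depend on $\mu$. We have $G_i(0)=0$, and $\nabla G_i=\nabla Tp_i$ near $0$ by (3). This proves (b). Finally, $\|\lambda\|_{C^m}\le C\mu^{1+m/2}$ gives (c). ∎

### 5.2 Projection onto the Edges

Let $O_j$ be the finitely many components of $\mathbb R^d\setminus\Gamma$. Fix nonnegative $\chi_j\in C_c^\infty(O_j)$ of integral $1$. Fix $R$ so that $B_R$ contains their supports and the tube.

A *test function* will mean a smooth function supported in a ball of radius $R$, with any center. Put
$$
\|F\|_\flat=\sup\{|\langle F,\phi\rangle|:\phi\text{ a test function},\ \|\phi\|_{C^1}\le1\}.
$$
This norm is translation invariant. For a test function $\phi$, define
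$$
E\phi=\omega(2s/r_0)\,\phi\circ\pi+\sum_jc_j\chi_j ,
$$
choosing the $c_j$ so that $\phi-E\phi$ has integral zero over each $O_j$. Note that $\phi-E\phi$ vanishes on $\Gamma$.

**Lemma 3.** *Let $\mathrm{TV}(g)<\infty$ and $g_j=\langle g,\chi_j\rangle$. For every ball $B$ of radius $R$ and every test function $\phi$:*

- *(a) $\sum_j\int_{O_j\cap B}\rho\,|g-g_j|\le CD(g)$;*
- *(b) $|\langle g,\phi-E\phi\rangle|\le CD(g)\|\phi\|_{C^1}$;*
- *(c) $\|E\phi\|_{C^1}+\|TE\phi\|_{C^m(B_{r_1})}\le C\|\phi\|_{C^1}$, for some $r_1=r_1(f)>0$.*

*Proof.* (a) For a function $h$ of one variable and $r_0/2<s'<r_0$, Fubini's theorem gives
$$
\int_0^{r_0/2}s\,|h(s)-h(s')|\,ds\le\tfrac12\int_0^{r_0}s^2\,d|h'|(s).
$$
Apply this on normal segments on each side of $\Gamma$, average over $s'$, and integrate over $\Gamma$. The claim reduces to the sets $O_j\cap\{\rho>r_0/4\}$, where the weights are bounded below.

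These sets are connected smooth domains, so the ordinary Poincaré inequality handles their parts in $B_{10R}$. A ball not contained in $B_{10R}$ is joined to that part by a radial chain of balls with bounded overlap. Summing the Poincaré inequalities along the chain gives a constant independent of its length.

(b) The function $\phi-E\phi$ is supported in two balls, has integral zero on each $O_j$, and is bounded by $C\rho\|\phi\|_{C^1}$. Now use (a).

(c) The bound on $E\phi$ is immediate. For small $u$, (3) gives
$$
\nabla TE\phi(u)=-\int_\Gamma\phi(\pi(\theta+u))\,\mathbf n(\theta)\,d\sigma(\theta).
$$
The map $\theta\mapsto\pi(\theta+u)$ is a diffeomorphism of $\Gamma$ that depends smoothly on $u$. After changing variables, the integral is $\int_\Gamma\phi(\theta)W(\theta,u)\,d\sigma$ with $W$ smooth and independent of $\phi$. All derivatives in $u$ now fall on $W$. ∎

### 5.3 A Curved Edge Controls a Short Filter

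Put $k_0=2d+1$. For a distribution $\nu$ supported in $B_\ell$, $\ell\le1/4$, write
$$
\|\nu\|_{(j)}=\sup\{|\langle\nu,\phi\rangle|:\|\phi\|_{C^j(B_1)}\le1\}.
$$
If $m\ge k_0$ and $\phi$ is smooth with $\phi=O(|u|^m)$, then inserting the cutoff $\omega(|u|/2\ell)$ gives
$$
|\langle\nu,\phi\rangle|\le C\ell^{m-k_0}\|\nu\|_{(k_0)}\|\phi\|_{C^m(B_{4\ell})}.\tag{4}
$$

**Lemma 4.** *Let $f$ be curved and $\ell\le\ell_0(f)$. Every distribution $\nu$ supported in $B_\ell$ that annihilates affine functions satisfies $\|\nu\|_{(k_0)}\le C\|\nu*f\|_\flat$.*

*Proof.* We may assume $X=\|\nu*f\|_\flat<\infty$. Put $Y=\|\nu\|_{(k_0)}$ and $\tilde\nu(\xi)=\langle\nu,e^{-i\xi\cdot u}\rangle$.

Fix a direction $\xi_0$ and a point $\theta\in\Gamma$ with normal $\pm\xi_0$ and nonzero Gaussian curvature. Near $\theta$, the surface is the graph over $\xi_0^\perp$ of a function with injective gradient and nondegenerate Hessian. Take a cutoff $\chi$ supported in this neighborhood and equal to $1$ near $\theta$. Set
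$$
A(u,\xi)=\int\chi(t+u)f(t)e^{-i\xi\cdot t}\,dt .
$$

Let $\xi$ lie in a narrow cone about $\xi_0$. Repeated integration by parts in the direction $\xi_0$ expands $A$ in oscillatory integrals over the graph, the first with a factor of order $|\xi|^{-1}$. Their phase has one critical point, which is nondegenerate and close to $\theta$.

By stationary phase [19, §7.7], such an integral is $O(|\xi|^{-(d-1)/2})$. It has exactly this order if the amplitude is nonzero at the critical point, and decays faster than any power if the amplitude vanishes near it. For small $u$, the function $\chi(\cdot+u)-\chi$ vanishes near $\theta$. Hence, for large $\xi$ in the cone,
$$
|A(0,\xi)|\ge c|\xi|^{-(d+1)/2},\qquad \partial_u^\alpha\big(A(u,\xi)-A(0,\xi)\big)=O(|\xi|^{-n})\quad\text{for all }\alpha,n,
$$
uniformly for $u$ in a fixed neighborhood of $0$.

Now $\langle\nu*f,\chi e^{-i\xi\cdot t}\rangle=\langle\nu,e^{-i\xi\cdot u}A(u,\xi)\rangle$, and the left side is $O(|\xi|X)$. Finitely many cones cover all directions. So for every $j$ and all $|\xi|\ge R_0$,
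$$
|\tilde\nu(\xi)|\le C|\xi|^{(d+3)/2}X+C_j\|\nu\|_{(j)}.\tag{5}
$$

Fourier inversion gives $Y\le C\int(1+|\xi|)^{-k_0}|\tilde\nu(\xi)|\,d\xi$, and $k_0-(d+3)/2>d$. Since $\|\nu\|_{(j)}$ is finite for some $j$, (5) shows that $Y<\infty$. Taking $j=k_0$ then gives, for $R_1\ge \max(R_0,1)$,
$$
Y\le CX+CY/R_1+C\sup_{|\xi|\le R_1}|\tilde\nu(\xi)| .
$$
Fix $R_1$ so that the middle term is at most $Y/4$.

For the last term, use Lemma 1 and (4) with $m=k_0+1$. They give
$$
|\langle\nu,u^\alpha\rangle|\le|\langle\nu*f,p_\alpha\rangle|+C\ell Y\le C(X+\ell Y),\qquad2\le|\alpha|\le k_0 .
$$
Taylor expansion of $e^{-i\xi\cdot u}$ and (4) therefore bound the supremum by $C(X+\ell Y)$. For small $\ell$ we absorb $C\ell Y$ and obtain $Y\le CX$. ∎

## 6 Main Result 1 and Its Proof: Phase Transition

Normalize $\mathrm{TV}(f)=1$.

### 6.1 Exact Recovery Above the Threshold

**Proposition 5.** *Let $f$ be curved and $\mu_1>\mu^\star$. Let $L\le L_0(f,\mu_1)$ and $\mu_1\le\mu\le2/L$, and let $a$ have an inverse of length $L$. Every distribution $w$ supported in $B_L$ satisfies*
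$$
\mathrm{TV}(w*y)\ge\langle w*a,q_\mu\rangle,
$$
*with equality only if $w$ is a multiple of $a^{-1}$.*

*Proof.* Let $g=w*y$. We may assume $\mathrm{TV}(g)<\infty$, so that $g$ is locally integrable. Put $D=D(g)$ and $m=k_0+2$.

Choose $b_0\in\mathbb R$ and $b\in\mathbb R^d$ so that
$$
\beta=w-b_0a^{-1}-b\cdot\nabla a^{-1}
$$
annihilates affine functions. This is possible because $a^{-1}$ has mass $1$. Set
$$
F=\beta*y=g-b_0f-b\cdot\nabla f,\qquad X=\|F\|_\flat .
$$
Both $f$ and $\nabla f$ annihilate $\phi-E\phi$, so Lemma 3(b) gives
$$
|\langle F,\phi-E\phi\rangle|\le CD\|\phi\|_{C^1}.\tag{6}
$$
Also, $F$ is a finite measure on $B_R$, which supports $E\phi$. Hence $X<\infty$.

**Step 1: separate the tail.** Let $J=\lceil L^{-1/4}\rceil$ and $\ell=2JL\le4L^{3/4}$. Put
$$
\kappa_J=\kappa^{*J},\qquad \nu=\beta*a_0*\sum_{0\le j<J}\kappa^{*j}.
$$
Then $\nu$ is supported in $B_\ell$ and annihilates affine functions. Moreover,
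$$
\beta*a=\sum_{i\ge0}\kappa_J^{*i}*\nu,\qquad F=\nu*f+\kappa_J*F,\qquad\|\kappa_J*F\|_\flat\le2^{-J}X.\tag{7}
$$
Lemma 4 gives $\|\nu\|_{(k_0)}\le CX$.

**Step 2: bound the moments of $\nu$.** Put $D'=D+(2^{-J}+\ell^2)X$. By (6) and (7),
$$
|\langle\nu,T(p_\alpha-Ep_\alpha)\rangle|=|\langle F-\kappa_J*F,\,p_\alpha-Ep_\alpha\rangle|\le CD' .
$$
Since $p_\alpha$ vanishes on $\Gamma$, $Ep_\alpha$ is a combination of the $\chi_j$, and $TEp_\alpha$ is constant near $0$. So the function paired with $\nu$ is a constant plus $u^\alpha+O(|u|^m)$. By (4), $|\langle\nu,u^\alpha\rangle|\le CD'$ for $2\le|\alpha|<m$. Taylor expansion and (4) now give, for every smooth $\psi$,
$$
|\langle\nu,\psi\rangle|\le CD'\|\psi\|_{C^m(B_{4\ell})}.\tag{8}
$$

**Step 3: bound the residual by the slack.** For a test function with $\|\phi\|_{C^1}\le1$, write
$$
\langle F,\phi\rangle=\langle F,\phi-E\phi\rangle+\langle\nu,TE\phi\rangle+\langle\kappa_J*F,E\phi\rangle .
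$$
By (6), (7), (8) and Lemma 3(c), each term is $O(D')$. Hence $X\le CD+C(2^{-J}+\ell^2)X$. For small $L$ this gives
$$
X\le CD.\tag{9}
$$

**Step 4: apply the certificate.** Lemma 2(a) and (3) give
$$
\mathrm{TV}(g)\ge\langle w*a,q_\mu\rangle+\langle w*a,H\rangle+cD .
$$
Since $H$ and $\nabla H$ vanish at $0$, we have $\langle w*a,H\rangle=\langle\beta*a,H\rangle$. Expand this using (7). The expansion is justified by the exponential decay in A2 and the quadratic growth of $H$.

For small $L$ we have $4\ell\le c/\sqrt\mu$. So (4) and Lemma 2(b) bound the term $i=0$ by $C\mu\ell^2X$. The measure $\kappa_J^{*i}$ is supported in $B_{i\ell}$, so Lemma 2(c) bounds each term $i\ge1$ by $C2^{-Ji}\mu^m(1+i\ell)^2X$. With (9),
$$
|\langle w*a,H\rangle|\le C(\mu\ell^2+\mu^m2^{-J})D\le C\big(L^{1/2}+L^{-m}2^{-L^{-1/4}}\big)D .
$$
For small $L$ we conclude that
$$
\mathrm{TV}(g)\ge\langle w*a,q_\mu\rangle+\tfrac c2D .
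$$

**Step 5: equality.** Equality in the proposition forces $D=0$, so $F=0$ by (9). Then $\beta*f=a^{-1}*F=0$. Both $\beta$ and $f$ have entire Fourier transforms and $f\ne0$, so $\beta=0$.

Thus $g=b_0f+(b\cdot\mathbf n)\sigma$. Since $g$ is locally integrable, $b\cdot\mathbf n$ vanishes on $\Gamma$, and so $b=0$. Hence $w=b_0a^{-1}$. ∎

*Proof of Theorem 1(1).* Fix $\mu_2\in(\mu^\star,\mu_1)$. Since $|\mu V|\le L$, the number $\mu'$ in (1) lies in $[\mu_2,2/L]$ for small $L$. Apply Proposition 5 with $\mu_2$ and $\mu'$. By (1), every feasible $w$ has objective at least $1/(1+\mu V)$, with equality only for a multiple of $a^{-1}$. The only feasible multiple is $a^{-1}/(1+\mu V)$, and it attains this value. ∎

### 6.2 Failure Below the Threshold

*Proof of Theorem 1(2).* Choose $\Sigma$ with $\mu_\Sigma>\mu$. Let $\varphi$ be a smooth, compactly supported probability density with covariance $\Sigma$, obtained from a radial density by a linear change of variables. Put $\varphi_\epsilon=\epsilon^{-d}\varphi(\cdot/\epsilon)$.

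Let $\lambda(t)$ be a unit vector in the direction of $\nabla(\varphi_\epsilon*f)(t)$, chosen arbitrarily where that gradient vanishes. Then
$$
1-\mathrm{TV}(\varphi_\epsilon*f)=\frac12\int\!\!\int_\Gamma|\lambda(t)-\mathbf n(\theta)|^2\varphi_\epsilon(t-\theta)\,d\sigma(\theta)\,dt .
$$
For a lower bound, replace $\lambda(t)$ by the vector of $\mathbb R^d$ that minimizes the inner integral.

Write $t=\theta_0+\epsilon s\,\mathbf n(\theta_0)$ and $\theta=\theta_0-\epsilon u'+O(\epsilon^2)$, with $u'$ tangent at $\theta_0$. Only bounded $s$ and $u'$ contribute, and $\mathbf n(\theta)=\mathbf n(\theta_0)-\epsilon Su'+O(\epsilon^2)$ uniformly. If $W$ has density $\varphi$, this change of variables gives
$$
1-\mathrm{TV}(\varphi_\epsilon*f)\ge\frac{\epsilon^2}2\int_\Gamma\mathbb E\big|SW-\mathbb E[SW\mid\mathbf n\cdot W]\big|^2d\sigma-O(\epsilon^3).
$$
By elliptical symmetry, $\mathbb E[W\mid\mathbf n\cdot W]=\Sigma\mathbf n\,(\mathbf n\cdot W)/(\mathbf n^T\Sigma\mathbf n)$. So the right side is $\mu_\Sigma\epsilon^2-O(\epsilon^3)$.

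Take $L$ small enough that $\mu'<\mu_\Sigma$. For small $\epsilon$, the filter
$$
\frac{\varphi_\epsilon*a^{-1}}{(1+\mu V)(1-\mu'\epsilon^2)}
$$
is supported in $B_L$ and is feasible by (1). Its objective is less than $1/(1+\mu V)$.

On the other hand, a feasible multiple of $\delta_\tau*a^{-1}$ has $|\tau|\le2L$. So $0<q_{\mu'}(\tau)\le1$, and its objective is at least $1/(1+\mu V)$. ∎

**Polygons.** For the indicator of a convex polygon, $\nabla(\varphi_\epsilon*f)$ is a sum of contributions from the sides, whose masses add up to $\mathrm{TV}(f)$. Contributions with different directions overlap only near the vertices. By scaling, the loss of total variation there is $c\epsilon$ with $c>0$. The same competitor therefore wins for every $0\le\mu\le1/L$, when $L$ is small.

## 7 Supplementary: Main Result 2 Proof

The next lemma holds in the continuum and on the grid. In both cases we write $T\phi(u)=\langle f,\phi(\cdot+u)\rangle$.

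**Lemma 6.** *There is $M=M(Z)$ for which the following hold.*

- *(a) Some $(f,w^\circ)\in\mathcal F$ has $\langle w^\circ*a,|u|^2\rangle=0$.*
- *(b) If $(g,w)\in\mathcal F$ and $v=w*a$, then $\langle v,|u|^2\rangle=\langle w-w^\circ,|u|^2\rangle$. For every smooth periodic $\phi$,*
$$
|\langle g,\phi\rangle-\langle v,T\phi\rangle|\le C\eta\|\phi\|_{C^{m+d+1}} .
$$

*Proof.* (a) First scale to $L=1$. On polynomials of degree less than $m$, the map $\mathcal AP=\int P(\cdot+u)\,da(u)$ is triangular with unit diagonal and bounded entries. Its inverse is therefore bounded uniformly in $a$. Represent the functional $P\mapsto(\mathcal A^{-1}P)(0)$ by a measure $w^\circ$ on $Z$. Then $\|w^\circ\|_1\le M(Z)$.

Scale back. The measure $w^\circ*a-\delta$ annihilates polynomials of degree less than $m$. In particular, $w^\circ$ has mass $1$ and mean $0$. Taylor's formula gives $|\hat w^\circ(k)\hat a(k)-1|\le M(4\pi L|k|)^m$. Together with $|\hat f|\le1$ and (2), this proves feasibility.

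(b) The first claim is additivity of variances. For the second, note that
$$
|\hat g(k)-\hat v(k)\hat f(k)|\le C\eta(1+|k|)^m\qquad\text{for all }k.
$$
For $|k|\le1/L$ this follows from the constraint and (2). For larger $k$, the left side is at most $1+M\le(1+M)L^m|k|^m$. Sum against the Fourier coefficients of $\phi$. ∎

In (b), $v$ has mass $1$ and mean $0$, is supported in $B_{2L}$, and has $\|v\|_1\le M$. So a term $O(|u|^m)$ contributes $O(\eta)$ when paired with $v$.

*Proof of Theorem 2.* Since $\|g-f\|_1\le1$, we may assume that $L$ and $\eta$ are small. Choose the tube and the $\chi_j$ inside $Q$. Periodizing a function supported there does not change its image under $T$ near $0$.

Let $(g,w)$ be a minimizer and $v=w*a$. Comparison with $(f,w^\circ)$ gives
$$
\mathrm{TV}(g)+\gamma\langle v,|u|^2\rangle\le\mathrm{TV}(f).
$$
Lemma 2 with $\mu=\gamma/\mathrm{TV}(f)$, followed by Lemma 6(b), gives
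$$
\mathrm{TV}(g)\ge\mathrm{TV}(f)-\gamma\langle v,|u|^2\rangle+cD(g)-C\eta .
$$
Hence $D(g)\le C\eta$.

Each $T\chi_j$ is constant near $0$, so Lemma 6(b) gives $|\langle g-f,\chi_j\rangle|\le C\eta$. Lemma 3(a) then yields $\int_Q\rho|g-f|\le C\eta$. Finally, $|g-f|\le1$, and the set $\{\rho<\sqrt\eta\}$ has volume $O(\sqrt\eta)$. Splitting the integral there gives $\|g-f\|_1\le C\sqrt\eta$. ∎

## 8 Supplementary: Main Result 3 Proof

Use the notation of Section 5 for the cartoon $1_\Omega$, and write $T_N$ for the grid operator of Lemma 6. Enlarge $K$ so that it contains a neighborhood of $\partial\Omega$.

**A certificate on the grid.** Apply Lemma 1 with $P=-|u|^2$. Add a nonnegative smooth function supported in $U\cap\Omega$, and subtract one supported in $U\setminus\overline\Omega$. These change $Tp$ near $0$ only by a constant. We obtain a smooth periodic $p$, supported in $U$, with
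$$
Tp(u)=Tp(0)-|u|^2+O(|u|^m),
$$
such that $(2\cdot1_\Omega-1)p$ is nonnegative everywhere and at least $c\rho$ on $K$. Take the $p_\alpha$ supported in $K$, so that $|p_\alpha|\le C|p|$.

For $\phi$ supported in $U$, the number $\partial^\alpha T_N\phi(0)$ is a Riemann sum for $\int_\Omega\partial^\alpha\phi=\partial^\alpha T\phi(0)$. It converges uniformly in the grid offset and does not involve $f$ outside $U$. Hence the matrix of Taylor coefficients of the $T_Np_\alpha$, in degrees $2,\dots,m-1$, tends to the identity.

We can therefore choose $c_\alpha=o(1)$ so that $p_N=p+\sum c_\alpha p_\alpha$ satisfies
$$
T_Np_N(u)=T_Np_N(0)+b_N\cdot u-|u|^2+O(|u|^m)
$$
for some vector $b_N$, with a remainder uniform in $N$. For large $N$, $p_N$ has the sign of $p$, and $|p_N|\ge|p|/2$.

**Recovering the pixels.** Let $(g,w)\in\mathcal F$. Since $0\le g\le1$, we have $(f-g)p_N\ge0$ at every pixel. Lemma 6(b) gives
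$$
0\le N^{-d}\sum_t|p_N(t)|\,|f(t)-g(t)|=\langle w-w^\circ,|u|^2\rangle+O(\eta).\tag{10}
$$
The term $b_N\cdot u$ drops out because $w*a$ has mean zero.

Let $\mathcal N$ be the set of feasible pairs whose objective is within $\sqrt\eta$ of the optimum. Our parameters give $\eta\le CN^{-4d-3}$. By (10), the objective of $(f,w^\circ)$ exceeds the optimum by at most $C\eta$. So $(f,w^\circ)\in\mathcal N$ for large $N$.

On $\mathcal N$, the right side of (10) is at most $2\sqrt\eta$. At pixels of $K$ we have $|p_N|\ge cN^{-d-1}$. Thus
$$
|g(t)-f(t)|\le CN^{2d+1}\sqrt\eta\le CN^{-1/2}\qquad\text{for }t\in K\cap\mathbb G_N,\ (g,w)\in\mathcal N.\tag{11}
$$
This proves part 1.

**Recovering the blur.** For each pixel $t$, minimize and maximize $g(t)$ over $\mathcal N$. These are $2N^d$ linear programs, and each resulting interval contains $f(t)$. Call a pixel *decided* if its interval is shorter than the gray step. Its value is then known exactly. By (11), every pixel of $K$ is decided for large $N$.

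Now solve the following linear system for a filter $a'$ on $N^{-1}\mathbb Z^d\cap B_L$. Require that $a'$ have mass $1$, and that $(a'*f)(t)=y(t)$ whenever all pixels within distance $L$ of $t$ are decided. All coefficients are known, and $a$ is a solution.

Let $a'$ be any solution and $\nu=a'-a$. Regard $1_\Omega$ as a finitely supported array on the infinite grid. Within distance $L$ of $\partial\Omega$, the equations give $\nu*1_\Omega=0$. At every other grid point $t$, $1_\Omega$ is constant on $t+B_L$, so $(\nu*1_\Omega)(t)=0$ because $\nu$ has mass zero.

Thus $\nu*1_\Omega$ vanishes identically. The ring of Laurent polynomials has no zero divisors, so $\nu=0$. ∎
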